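# Constraint Aggregation in Banach Spaces: Exact Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Problem setting. Fragmentation
3. Constraint aggregation
4. Necessity of fragmentation
5. Strong convergence
6. Limits of strong convergence
7. Games
8. Conclusions

## Abstract

The aggregation theorem of Kryazhimskii and Ruszczyński is extended from Hilbert-valued constraints to bounded convex cone constraints with values in a Banach space. Under a fragmentation condition on the constraint values, subproblems with one scalar constraint suffice to drive the violation to zero in norm. For deterministic methods that average solutions of aggregated subproblems, convergence for all bounded equality constraints and all choices of these solutions is possible exactly in Asplund spaces. If, in addition to fragmentation, the order of the gain from relaxing the constraints is bounded in advance, a regularized method converges weakly* to a single solution, and strongly on norm separable sets. Such a bound cannot be dispensed with, even in Hilbert spaces, by any deterministic method that uses the constraint operator only through products with vectors.

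**Key Words:** Constrained optimization in vector spaces, aggregation, Asplund spaces, strong convergence, games.

## 1 Introduction

Constraints in control, games and stochastic programming often take values in a function space. Constraint aggregation [8] replaces them, at each iteration, by a weighted sum, solves the relaxed problem, and moves towards its solution. Kryazhimskii and Ruszczyński [11, Theorem 3.3] proved that this works in infinite dimensions without a constraint qualification. In their theorem the constraints have values in Hilbert spaces, and the iterates approach the solution set in the weak* sense. Two questions remain. The norm in which feasibility matters, for instance the uniform norm, need not be Hilbertian. And one would like the iterates to converge to one solution, preferably in norm.

Our aim is to determine how far the theorem extends in both directions. We introduce a condition (F) on the set of constraint values. It holds for every bounded set in an Asplund space and for every weakly compact set in any Banach space. Under (F) we construct a method with one scalar constraint per subproblem, in which each iterate lies between the previous iterate and the subproblem solution. Its violation tends to zero in norm, and its cluster points are solutions (Theorem 3.1). Conversely, suppose that (F) fails for a closed bounded convex set containing zero. Then every deterministic aggregation method can be defeated, even if it uses many aggregates at once and stores all earlier solutions (Theorem 4.1). This converse concerns the worst choice of subproblem solutions, and it requires either a symmetric set or positive tolerances in the subproblems.

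For the second question the decisive quantity is the gain $\gamma(\delta)$ in the optimal value when a violation $\delta$ is permitted. Under (F), any bound $\gamma=O(\omega)$ fixed in advance, however slowly $\omega$ tends to zero, gives weak* convergence of a regularized method to one solution. The convergence is strong if the underlying set is norm separable (Theorem 5.1). For deterministic methods that access linear constraints through operator–vector products, a common bound of this kind is also necessary (Corollary 6.1).

The step used in [11] is related to conditional gradient methods and to Blackwell approachability. The Banach space versions of these that we know rest on a uniform property: uniform smoothness [19], uniform continuity of a derivative [21], or uniform convergence of martingales [15]. The recent oracle bounds of [2] need a finite sequential fat-shattering dimension. Our theorem also covers spaces such as $c_0$, where no uniform rate exists. Strong convergence without constraint qualifications is known for strongly or uniformly convex objectives [3, 11, 18], and a proximal form of aggregation is studied in [4].

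Several ideas below are borrowed. Lemma 2.3 adapts the transfinite selection technique of Jayne and Rogers [10]. Related ordinal arguments occur in universal learning [1] and in the geometric games of [7]. Our potential combines the quadratic estimate of [8, 11] with the locally finite sums of renorming theory [6]. Section 5 uses Tikhonov regularization [20] and a Kadec-type functional as in [5]. Section 6 uses a resisting oracle in the manner of [14]. The contribution lies in the method of section 3 and in the two exact characterizations.

Section 2 states the problem and condition (F). Sections 3 and 4 prove its sufficiency and necessity. Sections 5 and 6 treat convergence to a single solution, and section 7 gives an application to games.

All spaces are real. We write $\langle\cdot,\cdot\rangle$ for duality pairings and $a^+=\max(a,0)$.

## 2 Problem setting. Fragmentation

Let $\Xi$ be a separable Banach space, and let $X$ be a convex weakly* compact subset of $\mathcal X=\Xi^*$. Thus $X$ is bounded and weakly* metrizable. Let $Y$ be a Banach space and $C\subset Y$ a closed convex cone. We study the problem

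$$\min f(x),\quad \text{s.t. } g(x)\in -C,\ \ x\in X. \tag{2.1}$$

The function $f:X\to\mathbb R$ is convex and weakly* lower semicontinuous. The map $g:X\to Y$ is convex with respect to $C$:

$$(1-\tau)g(x)+\tau g(u)-g((1-\tau)x+\tau u)\in C\qquad (x,u\in X,\ 0\le\tau\le1).$$

Its values lie in a set $K\subset Y$ whose elements have norm at most $R$, where $R>0$. Affine equations correspond to $C=\{0\}$.

Let $C^*\subset Y^*$ be the cone of functionals nonnegative on $C$, and let $P=\{\psi\in C^*:\|\psi\|\le1\}$. The set $P$ always carries the weak* topology, in which it is compact. The violation is measured by

$$\rho(y)=\operatorname{dist}(y,-C)=\max_{\psi\in P}\langle\psi,y\rangle .$$

This function is 1-Lipschitz, and $\rho(y-c)\le\rho(y)$ for $c\in C$. We assume that (2.1) has a feasible point and that, for sequences in $X$,

$$x^k\to x \text{ weakly*},\quad \rho(g(x^k))\to0\quad\Longrightarrow\quad g(x)\in-C. \tag{2.2}$$

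Weak* lower semicontinuity of $\rho\circ g$ suffices for (2.2). The feasible set is weakly* compact, so the solution set $X^*$ is nonempty, convex and weakly* compact. The optimal value is denoted by $f^*$.

**Remark 2.1.** The problem of [11] has constraints $Ax=b$ in a Hilbert space $\mathcal H$ and $h(s,x)\le0$ for $\mu$-almost all $s$, with a square integrable majorant of $|h|$. It is the case

$$Y=\mathcal H\times\mathcal L^2(\mu),\qquad C=\{0\}\times\mathcal L^2_+(\mu),\qquad g(x)=(Ax-b,\,h(\cdot,x)).$$

Condition (2.2) follows from the semicontinuity assumptions of [11] and Fatou's lemma. Convexity and weak* compactness of $X$, and boundedness of $A$ on $X$, are used in the proofs there as well.

We say that a sequence in $X$ *weakly\* converges to* $X^*$ if all its weak* cluster points lie in $X^*$. By compactness this agrees with the notion used in [11].

**Lemma 2.1.** *If $x^k\in X$, $\limsup f(x^k)\le f^*$ and $\rho(g(x^k))\to0$, then $\{x^k\}$ weakly\* converges to $X^*$ and $f(x^k)\to f^*$.*

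**Proof.** Every subsequence has a further subsequence converging weakly* to some $x$. By (2.2) the point $x$ is feasible. Along this subsequence $f^*\le f(x)\le\liminf f(x^k)\le\limsup f(x^k)\le f^*$. □

For $q\in C^*$ and $\varepsilon>0$ consider the closed set

$$P(q,\varepsilon)=\{\psi\in P:\ \langle\psi,z\rangle\le\langle q,z\rangle+\varepsilon\ \text{ for all } z\in K\}.$$

It consists of the constraints that are controlled, up to $\varepsilon$, by the aggregate $q$. Our *fragmentation condition* on $K$ is the following.

**(F)** *For every $\varepsilon>0$ and every nonempty closed $D\subset P$ there is $q\in C^*$ such that $P(q,\varepsilon)$ contains a nonempty relatively open subset of $D$.*

Recall that $Y$ is an *Asplund space* if each of its separable subspaces has a separable dual. Equivalently, every nonempty weakly* compact subset of $Y^*$ has nonempty relatively weakly* open subsets of arbitrarily small norm diameter; see [13] and [6, §I.5]. Reflexive spaces and $c_0$ are Asplund. The spaces $\ell^1$, $\mathcal L^1[0,1]$, $\mathcal L^\infty[0,1]$ and $\mathcal C[0,1]$ are not.

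**Lemma 2.2.** *Condition (F) holds if $Y$ is Asplund, and it holds if $K$ is relatively weakly compact. If $C=\{0\}$ and $K$ is the unit ball, then (F) holds only if $Y$ is Asplund.*

**Proof.** If $Y$ is Asplund, take a nonempty relatively open $U\subset D$ of diameter at most $\varepsilon/R$, and any $q\in U$.

Next let the weak closure $L$ of $K$ be weakly compact. The pairing is separately continuous on the product $D\times L$ of compact spaces. By Namioka's theorem [12], for any separately continuous function on such a product the induced map $D\to\mathcal C(L)$ is norm continuous at a dense set of points. Any such point serves as $q$.

In the last case $P$ is the dual unit ball, and $P(q,\varepsilon)$ has diameter at most $2\varepsilon$. Hence (F) gives the characterization quoted above. □

For $C=\{0\}$ and $K=-K$, condition (F) is the fragmentability property that characterizes Asplund sets [9]. For general cones it is one-sided. We shall use it through the next lemma.

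**Lemma 2.3.** *Assume (F), and let $\varepsilon>0$. To every $y\in Y$ one can assign a nonempty, at most countable set $Q_\varepsilon(y)\subset C^*$ with the following property. For each $\bar y\in Y$ there are $q\in C^*$ and $\psi\in P(q,\varepsilon)$ such that $\langle\psi,\bar y\rangle=\rho(\bar y)$ and $q\in Q_\varepsilon(y)$ for all $y$ in a norm neighborhood of $\bar y$.*

**Proof.** Put $D_0=P$. If $D_\beta\ne\emptyset$, choose $q_\beta\in C^*$ and a nonempty relatively open $U_\beta\subset D_\beta$ contained in $P(q_\beta,\varepsilon)$. Put $D_{\beta+1}=D_\beta\setminus U_\beta$. At limit ordinals take intersections. These closed sets decrease strictly until they become empty. Define

$$\rho_\beta(y)=\max_{\psi\in D_\beta}\langle\psi,y\rangle,\qquad Q_\varepsilon(y)=\{0\}\cup\{q_\beta:\ \rho_{\beta+1}(y)<\rho_\beta(y)\},$$

where the maximum over the empty set is $-\infty$. The intervals $(\rho_{\beta+1}(y),\rho_\beta(y))$ are disjoint, so $Q_\varepsilon(y)$ is at most countable.

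The set $J=\{\psi\in P:\langle\psi,\bar y\rangle=\rho(\bar y)\}$ is nonempty and compact. Therefore the first ordinal whose set misses $J$ is a successor $\beta+1$. Any $\psi\in J\cap D_\beta$ belongs to $U_\beta\subset P(q_\beta,\varepsilon)$. Moreover, $\rho_{\beta+1}(\bar y)<\rho(\bar y)=\rho_\beta(\bar y)$. The strict inequality persists near $\bar y$, because $\rho_\beta$ is Lipschitz and $\rho_{\beta+1}$ is Lipschitz or identically $-\infty$. Take $q=q_\beta$. □

**Remark 2.2.** Suppose that countably many sets $P(q_n,\varepsilon)$ cover $P$. Then the constant choice $Q_\varepsilon(y)=\{q_1,q_2,\dots\}$ has the required property, and no transfinite construction is needed. If $Y^*$ is separable, any norm dense sequence in $P$ serves for all $\varepsilon$ and $K$.

## 3 Constraint aggregation

Throughout this section we assume (F). The subproblems have the form

$$\min F(u),\quad\text{s.t. }\langle p,g(u)\rangle\le0,\ \ u\in X, \tag{3.1}$$

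where $p\in C^*$. The objective $F$ is $f$ here and will be regularized in section 5. Let $F^*$ be the infimum of $F$ over the feasible set of (2.1). We call $u\in X$ *admissible with tolerance* $\theta\ge0$ if

$$\langle p,g(u)\rangle\le\theta,\qquad F(u)\le F^*+\theta. \tag{3.2}$$

Since (3.1) is a relaxation of (2.1), each of its exact solutions is admissible, and so is each solution computed with error $\theta$ in the constraint and the objective. For our objectives $F^*$ is attained, so admissible points always exist. The value $F^*$ need not be known.

The method works in cycles. A cycle with tolerance $\varepsilon>0$ starts from a pair $(x^0,y^0)$ satisfying

$$x^0\in X,\qquad y^0\in\operatorname{conv}K,\qquad y^0-g(x^0)\in C,\qquad \rho(y^0)<12\varepsilon. \tag{3.3}$$

It maintains an upper estimate $y^k$ of $g(x^k)$, a level $\ell_k$, and a finite list of functionals $q_n$. To each $q_n$ are attached a margin $a_n$ and a number $m_n^k$. The latter bounds $\langle\psi,y^k\rangle$ for all $\psi\in P(q_n,\varepsilon)$.

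To build the list, enumerate each set $Q_\varepsilon(y)$, with repetitions if necessary. Fix a bijection $k\mapsto(i(k),r(k))$ from the nonnegative integers onto pairs of nonnegative integers, with $i(k)\le k$. Put $\ell_0=12\varepsilon$. The steps $k=0,1,\dots$ of the cycle are as follows.

**Step k.**

(i) Let $q_k$ be the element of $Q_\varepsilon(y^{i(k)})$ with number $r(k)$. Put

$$a_k=\min\Big\{\frac{\varepsilon}{k+1},\ \frac{\ell_k-\rho(y^k)}2\Big\},\qquad m_k^k=\rho(y^k).$$

(ii) For $n\le k$ put

$$e_n^k=m_n^k+2a_n-\ell_k,\qquad \lambda_n^k=(e_n^k)^+/a_n^2 .$$

Let $p^k=\sum_n\lambda_n^kq_n\big/\sum_n\lambda_n^k$, with $p^k=0$ if all weights vanish. Find $u^k$ admissible with tolerance $\varepsilon$ for $p=p^k$, and put $z^k=g(u^k)$.

(iii) Define

$$y(\tau)=(1-\tau)y^k+\tau z^k,\qquad \ell(\tau)=(1-\tau)\ell_k+4\varepsilon\tau,$$

$$m_n(\tau)=\min\big\{(1-\tau)m_n^k+\tau(\langle q_n,z^k\rangle+\varepsilon),\ \rho(y(\tau))\big\},\qquad e_n(\tau)=m_n(\tau)+2a_n-\ell(\tau).$$

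Let $\tau_k$ be the largest number $\tau\in\{1/2,1/4,\dots\}$ such that

$$\rho(y(\tau))<\ell(\tau),\qquad \sum_{n\le k}\big(e_n(\tau)^+/a_n\big)^2\le1. \tag{3.4}$$

(iv) Put

$$x^{k+1}=x^k+\tau_k(u^k-x^k),\quad y^{k+1}=y(\tau_k),\quad \ell_{k+1}=\ell(\tau_k),\quad m_n^{k+1}=m_n(\tau_k).$$

End the cycle if $\pi_{k+1}:=\prod_{i\le k}(1-\tau_i)\le1/4$.

**Lemma 3.1.** *For every choice of admissible points the cycle is well defined and finite. All its iterates satisfy $\rho(g(x^k))<12\varepsilon$. Its final pair satisfies (3.3) with $\varepsilon/2$ in place of $\varepsilon$.*

**Proof.** We first show by induction that after part (i) of Step $k$

$$\rho(y^k)<\ell_k,\qquad m_n^k\le\rho(y^k)\ \ (n\le k),\qquad \sum_{n\le k}\big((e_n^k)^+/a_n\big)^2\le1. \tag{3.5}$$

The first inequality gives $a_k>0$, and the new index has $e_k^k\le0$. Thus (3.5) holds for $k=0$, and it passes from $k$ to $k+1$ whenever $\tau_k$ exists.

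Put $r_n=\langle q_n,z^k\rangle-\varepsilon$. Admissibility of $u^k$ gives

$$\sum_{n\le k}\lambda_n^kr_n\le0. \tag{3.6}$$

Since $a_n\le\varepsilon$, for $\tau\in[0,1]$ we have

$$e_n(\tau)\le(1-\tau)e_n^k+\tau\big(\langle q_n,z^k\rangle+2a_n-3\varepsilon\big)\le(1-\tau)(e_n^k)^++\tau r_n .$$

Suppose that $N\le k$ and $\tau$ are such that

$$e_n^k\le0\quad\text{and}\quad e_n(\tau)\le0\qquad\text{for }N<n\le k. \tag{3.7}$$

Then only the indices $n\le N$ contribute to (3.6) and to the sum in (3.4). Expanding the square and using (3.5) and (3.6), we get

$$\sum_{n\le k}\Big(\frac{e_n(\tau)^+}{a_n}\Big)^2\le\sum_{n\le N}\frac{\big((1-\tau)(e_n^k)^++\tau r_n\big)^2}{a_n^2}\le(1-\tau)^2+\tau^2M_N, \tag{3.8}$$

where

$$M_N=\sum_{n\le N}(R\|q_n\|+\varepsilon)^2/a_n^2 .$$

The right side of (3.8) is at most 1 if $\tau\le1/(1+M_N)$. Condition (3.7) is void for $N=k$, and the first inequality in (3.4) holds for small $\tau$ by continuity. Hence $\tau_k$ exists.

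By convexity of $g$, we have $y^k\in\operatorname{conv}K$ and $y^k-g(x^k)\in C$ for all $k$. Also $\ell_k=4\varepsilon+8\varepsilon\pi_k$, where $\pi_0=1$. Therefore

$$\rho(g(x^k))\le\rho(y^k)<\ell_k\le12\varepsilon,$$

and the level at termination is at most $6\varepsilon$.

It remains to exclude an infinite cycle. In such a cycle $\pi_k>1/4$ for all $k$, so $\sum\tau_k<\infty$. Since $\|y^{k+1}-y^k\|\le2R\tau_k$, the sequence $\{y^k\}$ converges in norm to some $\bar y$. The levels converge to some $\bar\ell$.

Every element of every set $Q_\varepsilon(y^i)$ eventually enters the list. By Lemma 2.3 there are an index $n_0$ and $\psi\in P(q_{n_0},\varepsilon)$ with $\langle\psi,\bar y\rangle=\rho(\bar y)$. We claim that

$$\langle\psi,y^k\rangle\le m_{n_0}^k\qquad(k\ge n_0).$$

This is true for $k=n_0$. It is preserved by (iii) and (iv), because $\langle\psi,z^k\rangle\le\langle q_{n_0},z^k\rangle+\varepsilon$ and $\langle\psi,\cdot\rangle\le\rho$.

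Write $a=a_{n_0}$. By (3.5), $e_{n_0}^k\le a$, that is, $m_{n_0}^k\le\ell_k-a$. Passing to the limit, we obtain the strict gap

$$\rho(\bar y)\le\bar\ell-a .$$

We have $\|y(\tau)-y^k\|\le2R\tau$ and $|\ell(\tau)-\ell_k|\le8\varepsilon\tau$. Consequently there is $\bar\tau>0$ such that, at all sufficiently late steps,

$$\rho(y(\tau))\le\ell(\tau)-a/2\qquad(0\le\tau\le\bar\tau).$$

Fix $N$ with $2\varepsilon/(N+1)\le a/2$, so that $2a_n\le a/2$ for $n>N$. Since $m_n^k\le\rho(y^k)$ and $m_n(\tau)\le\rho(y(\tau))$, condition (3.7) holds with this $N$ for all large $k$ and all $\tau\le\bar\tau$. By (3.8), every $\tau\le\min\{\bar\tau,1/(1+M_N)\}$ then satisfies (3.4). The stepsizes are thus bounded away from zero, which contradicts $\sum\tau_k<\infty$. □

We also record a consequence of (iv). If $\Phi$ is convex and $\Phi(u^k)\le\varepsilon$ throughout a cycle, then in that cycle

$$\Phi(x^k)\le\pi_k\Phi(x^0)^++\varepsilon. \tag{3.9}$$

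The complete method starts from any $x^0\in X$ and $y^0=g(x^0)$. Choose $\varepsilon_0>\rho(y^0)/12$. Run cycles $j=0,1,\dots$ with tolerances $\varepsilon_j=2^{-j}\varepsilon_0$, starting each from the final pair of the preceding one and with an empty list. From now on the iterates of all cycles are numbered consecutively.

**Theorem 3.1.** *Let the assumptions of section 2 and condition (F) hold, and let $F=f$. Then, for every choice of admissible points,*

$$\rho(g(x^k))\to0,\qquad f(x^k)\to f^*,$$

*and $\{x^k\}$ weakly\* converges to $X^*$. In particular, this is true if $Y$ is Asplund or $g(X)$ is relatively weakly compact.*

**Proof.** By Lemma 3.1 every cycle is finite, and $\rho(g(x^k))<12\varepsilon_j$ in cycle $j$. Let $\Delta_j$ be the positive part of $f-f^*$ at the start of cycle $j$. Apply (3.9) with $\Phi=f-f^*$. It gives $\Delta_{j+1}\le\Delta_j/4+\varepsilon_j$, so $\Delta_j\to0$. It also gives $f(x^k)-f^*\le\Delta_j+\varepsilon_j$ within cycle $j$. Lemmas 2.1 and 2.2 finish the proof. □

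By Remark 2.1 the theorem covers every problem covered by [11, Theorem 3.3]. The weights and stepsizes differ from those of [11].

## 4 Necessity of fragmentation

Let $K$ be closed, bounded and convex, with $0\in K$. By an *aggregation method* we mean a deterministic rule of the following kind. At step $k\ge1$ it selects finitely many functionals $p_1,\dots,p_m\in C^*$ and a tolerance $\theta_k\ge0$. It receives a point $u^k\in X$ satisfying

$$\langle p_i,g(u^k)\rangle\le\theta_k\quad(i=1,\dots,m),\qquad f(u^k)\le f^*+\theta_k,$$

together with the value $g(u^k)$. It then names an iterate $x^k\in\operatorname{conv}\{u^1,\dots,u^k\}$.

The rule may depend on $X$, $f$, $K$, $C$ and all earlier answers, and $m$ may vary with $k$. The method of section 3 is of this kind if its starting point is taken as the answer to the query $p_1=0$.

**Theorem 4.1.** *Suppose that (F) fails. Consider any aggregation method, and assume either that all its tolerances are positive or that $K=-K$. Then there are a problem satisfying the assumptions of section 2, with $f\equiv0$, $g$ affine and $g(X)\subset K$, and a sequence of valid answers for which*

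$$\inf_k\rho(g(x^k))>0$$

*and no weak\* cluster point of $\{x^k\}$ is a solution.*

**Proof.** There are $\varepsilon>0$ and a nonempty closed $D\subset P$ such that $D\cap P(q,2\varepsilon)$ is nowhere dense in $D$ for every $q\in C^*$.

Let $U\subset D$ be nonempty and relatively open, and let $(p_1,\dots,p_m,\theta)$ be a query of the method. We claim that there are $\psi\in U$ and $z\in K$ with

$$\langle p_i,z\rangle\le\theta\quad(i=1,\dots,m),\qquad\langle\psi,z\rangle>\varepsilon. \tag{4.1}$$

Suppose not, and fix $\psi\in U$. Let $Z\subset\mathbb R^{m+1}$ be the image of $K$ under $(\psi,p_1,\dots,p_m)$. The supremum of $t_0$ over the points $t\in Z$ with $t_1,\dots,t_m\le\theta$ is at most $\varepsilon$.

This program has a feasible point in the relative interior of $Z$. If $\theta>0$, take such a point near $0\in Z$. If $K=-K$, take $0$ itself. A finite-dimensional convex program with affine constraints, finite value, and a feasible point in the relative interior of its domain has Kuhn–Tucker multipliers [16, Theorem 28.2]. Hence there are $\lambda_i\ge0$ such that

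$$\langle\psi,z\rangle\le\varepsilon+\sum_i\lambda_i(\langle p_i,z\rangle-\theta)\le\varepsilon+\Big\langle\sum_i\lambda_ip_i,z\Big\rangle\qquad(z\in K).$$

As $K$ is bounded, $\psi\in P(\sum_i\lambda_i'p_i,2\varepsilon)$ for some nonnegative rational $\lambda_i'$. Thus countably many nowhere dense sets cover $U$. This contradicts Baire's theorem in the compact space $D$, and the claim follows.

Take $\Xi=c_0$, with coordinates numbered from zero, and

$$X=\Big\{x\in\ell^1:\ x\ge0,\ \sum_{i\ge0}x_i\le1\Big\},\qquad f\equiv0 .$$

Denote the unit vectors by $\mathbf e_i$, and put $U_0=D$. At step $k$ apply the claim to $U_{k-1}$ and obtain $z^k$. Answer with $u^k=\mathbf e_k$ and the value $z^k$, and put

$$U_k=\{\psi\in U_{k-1}:\langle\psi,z^k\rangle>\varepsilon\}.$$

These sets are nonempty and relatively open. By compactness, some $\psi\in D$ satisfies $\langle\psi,z^k\rangle\ge\varepsilon$ for all $k$. Define

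$$g(x)=\sum_{k\ge1}x_kz^k+\Big(1-\sum_{i\ge0}x_i\Big)z^1 .$$

Then $g$ is affine, $g(X)\subset K$ and $g(\mathbf e_k)=z^k$ for $k\ge1$. By (4.1) all answers were valid. Furthermore,

$$\varepsilon(1-x_0)\le\rho(g(x))\le R(1-x_0)\qquad(x\in X).$$

Hence $\mathbf e_0$ is the only feasible point, and (2.2) holds. All iterates have $x_0=0$, and so do their weak* cluster points. □

Call a method *convergent for $K$* if $\rho(g(x^k))\to0$ for all problems of section 2 with $g(X)\subset K$ and all valid answers. Theorems 3.1 and 4.1 and Lemma 2.2 give the first characterization.

**Corollary 4.1.** *Let $K$ be closed, bounded and convex, with $0\in K$.*

(i) *A convergent aggregation method with positive tolerances exists if and only if (F) holds.*

(ii) *If $K=-K$, the same is true for methods with zero tolerances.*

(iii) *If $C=\{0\}$ and $K$ is the unit ball, a convergent aggregation method exists if and only if $Y$ is Asplund.*

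*Whenever such a method exists, one scalar constraint per step and the update $x^{k+1}=x^k+\tau_k(u^k-x^k)$ suffice.*

The class of problems here is defined by (2.2). We do not assert that $\rho\circ g$ is weakly* lower semicontinuous in the example of Theorem 4.1.

**Remark 4.1.** Theorem 3.1 admits no uniform rate. Take $Y=c_0$ and $C=\{0\}$. Let $r_1,\dots,r_N$ be vectors whose first $2^N$ coordinates run through all sign patterns, the others being zero. A query with one functional can be answered at step $k\le N$ by one of the vectors $z^k=\pm r_k$. In some coordinate all these answers equal 1. With $X$ and $f$ as above and $g(x)=\sum_{k=1}^Nx_kz^k$, the violation therefore stays equal to 1 for $N$ steps.

## 5 Strong convergence

The gain from relaxing the constraints is

$$\gamma(\delta)=f^*-\inf\{f(x):\ x\in X,\ \rho(g(x))\le\delta\}.$$

It is bounded and nonnegative. By Lemma 2.1, applied to approximate minimizers, $\gamma(\delta)\to0$ as $\delta\downarrow0$.

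A *gauge* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, with $\omega(0)=\omega(0+)=0$. Relations such as $\gamma=O(\omega)$ refer to $\delta\downarrow0$. Every gauge satisfies $\delta=O(\omega(\delta))$.

Every bounded function tending to zero at zero is majorized by a gauge: add $\delta$ to the infimum of its affine majorants with nonnegative coefficients. In particular, every problem satisfies $\gamma=O(\omega)$ for some gauge. What matters below is that $\omega$ is fixed in advance.

Choose a dense sequence $\{\xi_n\}$ in the unit ball of $\Xi$. Choose also points $d_n\in X$, forming a norm dense sequence if $X$ is norm separable. Put

$$\Omega(x)=\sum_{n\ge1}2^{-n}\big(\|x-d_n\|+\langle\xi_n,x\rangle^2\big). \tag{5.1}$$

On $X$ this function is bounded, strictly convex and weakly* lower semicontinuous. Let $\hat x$ be its unique minimizer on $X^*$.

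Given a gauge $\omega$, the *regularized method* is the method of section 3 with the following objective in cycle $j$:

$$F=f+\alpha_j\Omega,\qquad \alpha_j=\frac1{j+1}\sum_{i=0}^j\sqrt{\omega(\varepsilon_i)} .$$

**Theorem 5.1.** *Under the assumptions of section 2 and condition (F), the regularized method has the following properties for every choice of admissible points.*

(i) *The conclusions of Theorem 3.1 hold.*

(ii) *If $\gamma=O(\omega)$, the whole sequence $\{x^k\}$ weakly\* converges to $\hat x$.*

(iii) *If $\gamma=O(\omega)$ and $X$ is norm separable, then $\|x^k-\hat x\|\to0$.*

**Proof.** The sequence $\{\alpha_j\}$ is nonincreasing and tends to zero. It satisfies $\alpha_{j+1}/\alpha_j\ge(j+1)/(j+2)$ and $\alpha_j\ge\sqrt{\omega(\varepsilon_j)}$. Hence $\alpha_j/\alpha_{j+1}\to1$, and both $\varepsilon_j$ and $\omega(12\varepsilon_j)\le12\omega(\varepsilon_j)$ are $o(\alpha_j)$.

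Put

$$\Phi_j(x)=f(x)-f^*+\alpha_j(\Omega(x)-\Omega(\hat x)),\qquad L=\sup_X|\Omega-\Omega(\hat x)| .$$

Since $\hat x$ is feasible, $\Phi_j(u^k)\le\varepsilon_j$ in cycle $j$. Let $\Delta_j$ be the positive part of $\Phi_j$ at the start of that cycle. By (3.9),

$$\Delta_{j+1}\le\Delta_j/4+\varepsilon_j+(\alpha_j-\alpha_{j+1})L .$$

Division by $\alpha_{j+1}$ gives

$$\frac{\Delta_{j+1}}{\alpha_{j+1}}\le\Big(\frac14+o(1)\Big)\frac{\Delta_j}{\alpha_j}+o(1),$$

so $\Delta_j=o(\alpha_j)$. Thus, uniformly within cycle $j$,

$$\Phi_j(x^k)\le\Delta_j+\varepsilon_j=o(\alpha_j). \tag{5.2}$$

In particular $\limsup f(x^k)\le f^*$, and (i) follows from Lemmas 3.1 and 2.1.

Assume that $\gamma=O(\omega)$. In cycle $j$ we have $f^*-f(x^k)\le\gamma(12\varepsilon_j)=o(\alpha_j)$. Together with (5.2) this yields

$$\limsup\Omega(x^k)\le\Omega(\hat x). \tag{5.3}$$

Every cluster point is therefore a solution that minimizes $\Omega$ on $X^*$. This proves (ii).

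Finally, fix $n$. The term $2^{-n}\|x-d_n\|$ of (5.1) and the sum of all other terms are both weakly* lower semicontinuous. Hence (ii) and (5.3) force $\|x^k-d_n\|\to\|\hat x-d_n\|$. Consequently

$$\limsup_k\|x^k-\hat x\|\le2\|\hat x-d_n\|$$

for all $n$, and density of $\{d_n\}$ gives (iii). □

If $\mathcal X$ is a Hilbert space, the same argument works with $\Omega(x)=\|x\|^2$. The limit is then the solution of least norm.

**Remark 5.1.** The bound $\gamma=O(\omega)$ holds for every gauge if $f$ is constant. The same is true if there is a Lagrange multiplier, that is, $p\in C^*$ with $f^*\le f+\langle p,g\rangle$ on $X$. Indeed, then $\gamma(\delta)\le\|p\|\delta$. Slowly decreasing gauges cover problems without multipliers as well. The constant in $O(\omega)$ is never used by the method.

**Remark 5.2.** Suppose that $-C$ contains the ball of radius $\sigma>0$ about $g(\tilde x)$ for some $\tilde x\in X$. This condition is natural in the uniform norm, whereas the positive cone of $\mathcal L^2[0,1]$ has no interior. For $x\in X$ and $\delta=\rho(g(x))$, every $\psi\in P$ satisfies

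$$\sigma\langle\psi,g(x)\rangle+\delta\langle\psi,g(\tilde x)\rangle\le0 .$$

Hence $(\sigma x+\delta\tilde x)/(\sigma+\delta)$ is feasible. It follows that $\gamma(\delta)\le\delta(f(\tilde x)-f^*)/\sigma$, and that our iterates can be made exactly feasible by corrections tending to zero in norm.

## 6 Limits of strong convergence

We now show that the advance bound on $\gamma$ is needed already for linear equations in Hilbert spaces. Let $\mathcal H$ be the Hilbert sum of countably many copies of $\ell^2$, and let $\mathcal X=\mathbb R\times\ell^2\times\mathcal H$. Write $x=(s,t,w)$, where $t=(t_j)_{j\ge1}$, $w=(w_j)_{j\ge1}$ and $w_j\in\ell^2$. Define

$$X=\Big\{x:\ \|w_j\|\le t_j\ \text{ for all } j,\quad 2\sum_{j\text{ odd}}t_j\le1-s,\quad 2\sum_{j\text{ even}}t_j\le1+s\Big\},$$

$$f(x)=-\sum_j4^{-j}t_j .$$

The set $X$ is closed, convex and bounded. On it $\sum_jt_j\le1$, and $t_j=1$ implies $s=(-1)^j$. We consider the problems

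$$\min f(x),\quad\text{s.t. }Ax=0,\ \ x\in X, \tag{6.1}$$

where $A:\mathcal X\to\mathcal H$ is linear and $\|A\|\le2$. They satisfy the assumptions of [11].

A *product method* is a deterministic rule that knows $X$ and $f$ completely. In round $k\ge1$ it names an iterate $x^k\in\mathcal X$ and vectors $\tilde x^k\in\mathcal X$, $p^k\in\mathcal H$. It then receives $A\tilde x^k$ and $A^*p^k$. No other restriction is imposed on its computations.

The vector $A^*p$ describes the aggregated constraint completely. Hence the method of [11] and the methods above, with any fixed rule for choosing subproblem solutions, are product methods. One of their steps may take several rounds, during which the iterate is repeated.

**Theorem 6.1.** *For every product method there is a gauge $\omega_0$ with the following property. If a gauge $\omega$ is not $O(\omega_0)$, then there is a problem (6.1) with $\gamma=O(\omega)$ for which $\{x^k\}$ converges neither weakly to a solution nor strongly to the solution set.*

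**Proof.** *The operators.* For each $j$ let $\{\varphi_{j,i}\}_{i\ge1}$ and $\{v_{j,i}\}_{i\ge1}$ be orthonormal sequences in $\ell^2$. Put $\zeta_{j,0}=t_j$ and $\zeta_{j,i}=\langle\varphi_{j,i},w_j\rangle$ for $i\ge1$, and define

$$(Ax)_j=\sum_{i\ge1}(\zeta_{j,i}-c_{j,i}\zeta_{j,i-1})\,v_{j,i}.$$

We call block $j$ *open* if $c_{j,i}=2^{-1/2}$ for all $i$. We call it *closed in round $N$* if the same holds except that $c_{j,N}=1$. Every block will be of one of these types, so $\|A\|\le2$.

If block $j$ is open, there is a feasible point with $t_j=1$. Take $s=(-1)^j$ and $w_j=\sum_i2^{-i/2}\varphi_{j,i}$, with all other blocks zero.

If block $j$ is closed in round $N$, then

$$t_j\le2^{N+3}\|Ax\|\qquad(x\in X). \tag{6.2}$$

To see this, omit the index $j$, and put $r_i=\zeta_i-c_i\zeta_{i-1}$ and $b_i=c_1\cdots c_i$ for $i\ge1$. Then

$$\zeta_i-tb_i=\sum_{l=1}^ic_{l+1}\cdots c_i\,r_l,\qquad c_{l+1}\cdots c_i\le\sqrt2\cdot2^{-(i-l)/2}.$$

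Young's inequality gives $\|\zeta-tb\|\le5\|r\|\le5\|Ax\|$, the sequences being indexed by $i\ge1$. On the other hand, $\|\zeta\|\le t$ and $\|b\|^2=1+2^{1-N}$, so that $\|b\|-1\ge2^{1-N}/3$. Therefore $t\,2^{1-N}/3\le5\|Ax\|$, which implies (6.2).

*The answers.* We construct $A$ while the method runs. In round $k$, after the method has named its vectors, choose $\varphi_{j,k}$ and $v_{j,k}$ for every $j$ by a fixed rule, subject to these requirements:

- $\varphi_{j,k}$ is a unit vector orthogonal to the earlier $\varphi_{j,i}$ and to the $w_j$-components of $\tilde x^1,\dots,\tilde x^k$;
- $v_{j,k}$ is a unit vector orthogonal to the earlier $v_{j,i}$ and to the $j$th components of $p^1,\dots,p^k$.

Then fix the coefficients $c_{j,k}$. The products $A\tilde x^k$ and $A^*p^k$ involve only terms with $i\le k$. They are thus determined in round $k$ and agree with every continuation of the construction. In particular, any block not yet closed can be closed in the current round.

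*The strategies.* Call a finite or infinite increasing sequence $j_1<j_2<\cdots$ of positive integers *alternating* if $j_l\equiv l\pmod2$ for all $l$. It defines a strategy as follows. Put $k_0=1$. In round $k_{l-1}$ close all blocks with index less than $j_l$ that are not yet closed. Let $k_l$ be the first round $k>k_{l-1}$ in which

$$t_{j_l}(x^k)\ge1/2,\qquad(-1)^ls(x^k)\ge1/2. \tag{6.3}$$

If the sequence is finite, no blocks are closed after those prescribed by its last term. The number $k_l$ depends only on $j_1,\dots,j_l$.

Suppose first that, for some finite alternating sequence, $k_{l-1}$ is finite and $k_l=\infty$. In the resulting problem the blocks $j<j_l$ are closed and all others are open. By (6.2),

$$f(x)\ge-4^{-j_l}-2^{k_{l-1}+3}\|Ax\|\qquad(x\in X).$$

Thus $f^*=-4^{-j_l}$ and $\gamma(\delta)=O(\delta)$. Every solution has $t_{j_l}=1$ and $s=(-1)^l$, while (6.3) fails for all large $k$. Both kinds of convergence fail, and this problem serves for every $\omega$.

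We may therefore assume that all $k_l$ are finite. For a nonempty finite alternating sequence $\sigma=(j_1,\dots,j_l)$ write $\delta(\sigma)=2^{-k_l-3}$. For every finite alternating $\sigma$, including the empty one, put

$$\vartheta_\sigma(\delta)=\inf\Big(\{1\}\cup\{2^{-j}:\ (\sigma,j)\text{ is alternating},\ \delta\le\delta(\sigma,j)\}\Big).$$

Each of these countably many functions is bounded by 1 and tends to zero as $\delta\downarrow0$. Enumerate them as $\vartheta_1,\vartheta_2,\dots$, and let $\omega_0$ be a gauge majorizing $\sum_i2^{-i}\vartheta_i$.

Let $\omega$ be a gauge that is not $O(\omega_0)$. Every $\sigma$ has an alternating extension $(\sigma,j)$ with $\omega(\delta(\sigma,j))\ge2^{-j}$. Otherwise monotonicity would give $\omega\le\vartheta_\sigma$ near zero, and so $\omega=O(\omega_0)$. We thus obtain an infinite alternating sequence such that

$$\omega(\delta_l)\ge2^{-j_l},\qquad\text{where }\delta_l=2^{-k_l-3}.$$

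Use the strategy defined by this sequence. Every block is eventually closed. By (6.2) all feasible points have $t=0$, and $f^*=0$. By (6.3) the iterates $x^{k_l}$ are at distance at least $1/2$ from $X^*$. Their $s$-coordinates are alternately at most $-1/2$ and at least $1/2$. Both kinds of convergence fail again.

It remains to estimate $\gamma$. Let $x\in X$ and $\|Ax\|\le\delta$. A block with $j_l\le j<j_{l+1}$ is closed in round $k_l$. By (6.2), and since $\omega$ is concave and nondecreasing,

$$4^{-j}t_j\le2^{-j}\omega(\delta_l)\min\{1,\delta/\delta_l\}\le2^{-j}\omega(\delta).$$

The blocks $j<j_1$ are closed in round 1 and have $t_j\le16\delta$. Summing over $j$, we find $\gamma(\delta)\le\omega(\delta)+16\delta=O(\omega(\delta))$. □

This yields the second characterization.

**Corollary 6.1.** *Let $\mathcal W$ be a family of gauges. Consider all problems (6.1) such that $\gamma=O(\omega)$ for some $\omega\in\mathcal W$. The following statements are equivalent.*

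(i) *There is a gauge $\omega_0$ with $\omega=O(\omega_0)$ for all $\omega\in\mathcal W$.*

(ii) *Some product method converges strongly to a single solution on each of these problems.*

(iii) *Some product method converges, on each of these problems, either weakly to a single solution or strongly to the solution set.*

**Proof.** Under (i), apply Theorem 5.1 with the gauge $\omega_0$ and with a fixed dense sequence as in Remark 2.2. This gives (ii), which implies (iii). Theorem 6.1 shows that (iii) implies (i). □

The family of all gauges violates (i), because $\sqrt{\omega_0}$ is a gauge that is not $O(\omega_0)$. Hence, under the hypotheses of [11] alone, no product method can guarantee weak convergence to a point or strong convergence to the solution set.

## 7 Games

Let $S$ be a compact metric space, and let $\Pi(S)$ be the set of Borel probability measures on $S$. Consider a symmetric zero-sum game with a bounded payoff $r(s,t)=-r(t,s)$ that is continuous in each variable separately. Such a function is jointly Borel measurable. A strategy $\mu\in\Pi(S)$ is optimal if

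$$g(\mu)(t):=\int_Sr(s,t)\,\mu(ds)\le0\qquad\text{for all }t\in S.$$

This is problem (2.1) with $\Xi=Y=\mathcal C(S)$, $X=\Pi(S)$, $f\equiv0$, and the cone $C$ of nonnegative functions. For jointly continuous payoffs on compact subsets of $\mathbb R^n$, Theorem 6.1 of [11] gives weak convergence to the set of optimal strategies.

**Theorem 7.1.** *For a bounded, separately continuous, skew-symmetric payoff, the regularized method generates strategies $\mu^k$ that converge weakly to a single optimal strategy and satisfy*

$$\max_{t\in S}\int_Sr(s,t)\,\mu^k(ds)\to0 .$$

*The aggregates $p^k$ can be taken to be finitely supported measures.*

**Proof.** Dominated convergence shows that $g(\mu)\in\mathcal C(S)$. It also shows that $s\mapsto\int r(s,t)\,\nu(dt)$ is continuous for every finite signed measure $\nu$. By Fubini's theorem, $g$ is continuous from the weak* topology to the weak topology. Hence $K=g(X)$ is weakly compact, and (F) and (2.2) hold.

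Skew-symmetry gives $\langle\nu,g(\nu)\rangle=0$ for $\nu\in\Pi(S)$. By the minimax theorem for separately continuous bilinear functions on compact convex sets [17], a feasible point exists. The same identity gives $\rho(g(\mu))=\max_tg(\mu)(t)$. Since $\gamma\equiv0$, Theorem 5.1(i) and (ii) apply.

For the last assertion, take a countable dense set $S_0\subset S$. The convex hull of zero and the unit masses at points of $S_0$ is weakly* dense in $P$. By Krein's theorem the closed absolutely convex hull of $K$ is weakly compact. By the Mackey–Arens theorem, a convex subset of $Y^*$ has the same closure in the weak* topology and in the topology of uniform convergence on absolutely convex weakly compact sets. Thus these finitely supported measures are dense in $P$ for uniform convergence on $K$, and so are those with rational weights. Remark 2.2 applies to this countable family. □

## 8 Conclusions

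Constraint aggregation does not depend on a scalar product. For the deterministic methods and the classes of problems described in section 4, convergence of the violation in norm is governed exactly by condition (F). For equality constraints with arbitrary bounded range this is the Asplund property of the constraint space. Neither additional aggregates nor storage of earlier subproblem solutions enlarges these classes.

Under (F), an advance bound on the gain from relaxation gives convergence to one solution, in norm on separable sets. For product methods a common bound is necessary even in Hilbert spaces.

The results are qualitative. We prove no rate for the new method, and in a general nonseparable space its choice of functionals is nonconstructive. We also do not claim that norm separability is necessary in Theorem 5.1(iii).
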